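# How much error must a recursive Riesz representer inherit?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Debiased inference on recursive functionals uses a sequence of Riesz representers, each defined from its predecessor. The existing guarantee passes each estimation error on in full, so the roughest period sets the rate for all later ones. This paper determines how much of that inheritance is unavoidable over Hölder classes. When the conditioning variables have known densities, I find the minimax rate up to constants, for any number of periods, smoothness levels and sample sizes. The rate is a maximum over groupings of periods into blocks: sample sizes multiply across blocks, and each block is only as rough as its smoothest period. When the densities are unknown, I find the minimax exponent. In both cases a moderately rough past leaves the exponent unchanged. The same method gives exact rates for the recursive functional itself, which can be polynomially harder to estimate than any of its periods suggests.

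## 1 Introduction

Chernozhukov, Newey, Singh and Syrgkanis (2022), hereafter CNSS, debias nested regressions with a sequence of Riesz representers $a_1,\dots,a_T$. Their estimator of $a_t$ minimizes a loss that contains the estimator of $a_{t-1}$. Their error bound for $\hat a_t$ accordingly contains the whole error of $\hat a_{t-1}$. Is that term a feature of the statistical problem?

Consider their dynamic difference-in-differences model, with pre-treatment covariates suppressed. The first representer $a_1(Y_{\rm pre})$ is the density ratio of the lagged outcome between treated and untreated units. The second is
$$a_2(X_{\rm post})=\mathbb E_{\rm untreated}\{a_1(Y_{\rm pre})\mid X_{\rm post}\}.$$
Selection on the lagged outcome can make $a_1$ irregular, while $a_2$, being an average, may be much smoother. The existing bound gives no credit for that smoothness.

The primary contribution is the exact minimax rate for $a_t$ when the designs, meaning the densities of the conditioning variables, are known. Let $p_u$ be the *roughness* of $a_u$: its dimension divided by its Hölder exponent. With $n$ observations per period, the rate is $n^{-1/\rho_t}$, where
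$$
\rho_t=\max_{I_1,\dots,I_\ell}\ \frac{2+\min_{u\in I_1}p_u+\dots+\min_{u\in I_\ell}p_u}{\ell}. \tag{1}
$$
The maximum is over all $r\le t$ and all ways to cut $\{r,\dots,t\}$ into consecutive blocks. An optimal estimator runs the CNSS recursion on series spaces so large that its intermediate estimates may diverge. The same analysis gives the minimax rate for the target parameter when regressions and representers have proportional smoothness.

The secondary contribution concerns unknown designs, the setting of CNSS. There (1) is replaced by
$$\bar\rho_t=\max\{2+p_t,\ p_1,\dots,p_{t-1}\}. \tag{2}$$
The earlier guarantee corresponds at best to $2+\max_{u\le t}p_u$. It can therefore be improved by a power of $n$ whenever some earlier representer is rougher than the current one.

The upper bounds cover a broad class of recursive formulas. The lower bounds are proved in one member of that class, a Markov model. The rates are thus unimprovable for the class, although a particular formula may be easier.

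### 1.1 Related work

Recursive representers have been developed further for targeted learning (Balkus et al., 2026), for off-policy evaluation (Li and Jiang, 2026), and through equivalences among recursive estimators (Rutgers and Singh, 2026). Wang et al. (2024) give upper bounds for recursive series regression with Hölder value functions. Luedtke et al. (2017) protect recursive regressions from inherited error by using propensity models. To my knowledge, no earlier work gives minimax rates for recursive representers or shows how several periods of different smoothness interact.

The closest results concern one or two stages. For cross-sectional doubly robust functionals, Robins et al. (2008, 2009) obtain the rate that appears as the case $T=1$ of Theorem 2. The case $t=2$ of (1) has the same form as the rate of Kennedy et al. (2024) for heterogeneous treatment effects. Undersmoothing on separate folds is an idea I take from Newey and Robins (2018), McGrath and Mukherjee (2022) and McClean et al. (2024). What is new is the block structure, which first matters at three periods, together with matching bounds at every depth.

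The main lower bound relates information to connectivity in a random graph, in the spirit of Polyanskiy and Wu (2020) and Abbe and Boix-Adserà (2020). Its new ingredient is a family of transitions for which no connecting path can turn back in time.

Rough designs are known to slow estimation in cross-sectional problems (Aronow and Lopatto, 2026; Hou and Li, 2026; Park, 2026). For unknown designs I adapt two existing devices: polynomial approximation of an inverse Gram matrix (Robins et al., 2008; Kong and Valiant, 2018), and moment matching as in Zeng et al. (2024).

Section 2 states the model. Section 3 treats known designs. Section 4 treats unknown designs and inference. Section 5 concludes, and the appendices contain the proofs.

## 2 Recursive representers

### 2.1 Core models

Fix $T$. For each $t=0,\dots,T$ we observe $n_t$ independent draws of $V$ from a measure $P_t$, and the samples are independent. Write $\mathbb E_t$ and $\hat{\mathbb E}_t$ for population and sample means. For $t\ge1$, the conditioning variable $H_t\in[0,1]^{d_t}$ has density $g_t$ under $P_t$. Let $\langle\cdot,\cdot\rangle_t$ and $\|\cdot\|_t$ denote the inner product and norm of $L^2(g_t)$.

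**Definition 1 (Recursive functional; CNSS).** Given linear formulas $m_t$, the parameter is $\theta_0=\mathbb E_0\{m_1(V,f_1)\}$. The regressions and representers satisfy
$$
f_t(H_t)=\mathbb E_t\{m_{t+1}(V,f_{t+1})\mid H_t\},\qquad
\langle a_t,w\rangle_t=\mathbb E_{t-1}\{a_{t-1}(H_{t-1})m_t(V,w)\}
$$
for all $w\in L^2(g_t)$, with $a_0=1$ and $m_{T+1}(V,f_{T+1})=Y$.

I consider formulas $m_t(V,w)=W_t\,w(H_t')$, where the weight $W_t$ and the counterfactual argument $H_t'$ are known functions of $V$.

The upper bounds also hold when $H_t$ has additional finite-valued coordinates, using one copy of the cube for each value. A contrast $w(X,1)-w(X,0)$ can then be replaced by $2(2B-1)w(X,B)$, where $B$ is an independent fair coin. In this way the setup includes the surrogate, sample selection, difference-in-differences, time-varying treatment and mediation formulas of CNSS.

**Example 1 (Markov model).** Let $m_t(V,w)=w(H_t)$. Sample $0$ records $H_1$, sample $t$ records $(H_t,H_{t+1})$ for $0<t<T$, and sample $T$ records $(H_T,Y)$. Then $\theta_0$ is the mean outcome of a chain assembled from separately observed transitions. The $a_t$ are the marginal density ratios used in off-policy evaluation. For $T=2$ the formula is the one in Section 1.

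Fix a constant $M\ge2$.

**Assumption 1 (Overlap).** For each $t\geq 1$, $1/M\le g_t\le M$, and $H_t'$ has density at most $M$ under $P_{t-1}$. Moreover $|W_t|,|Y|\le M$.

**Assumption 2 (Smoothness).** For each $t\geq 1$, $a_t$ has Hölder norm of order $\alpha_t>0$ at most $M$, and $f_t$ has Hölder norm of order $\beta_t>0$ at most $M$.

No smoothness is imposed on designs or transitions. Set $p_t=d_t/\alpha_t$. Let $\mathcal P$ contain all $(P_0,\dots,P_T)$ satisfying both assumptions, and let $\mathcal P(g)$ be the subset with designs $g=(g_1,\dots,g_T)$. Positive constants $c,C$ depend only on $T$, $M$ and the $(d_t,\alpha_t,\beta_t)$. Except in Theorem 1, all sample sizes equal $n$.

### 2.2 Previous work: Inherit the worst period

Theorem 2 of CNSS bounds $\|\hat a_t-a_t\|_t^2$ by a multiple of a squared critical radius plus $\|\hat a_{t-1}-a_{t-1}\|_{t-1}^2$, together with a parametric term. For a Hölder ball of roughness $p$, the critical radius is no smaller in order than the classical rate $n^{-1/(2+p)}$ of Stone (1982). Iterating their bound therefore gives at best
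$$\|\hat a_t-a_t\|_t=O_p\big(n^{-1/(2+\max_{u\le t}p_u)}\big).$$
An oracle who knew $a_{t-1}$ would instead face the classical rate $n^{-1/(2+p_t)}$.

## 3 Exact rates with known designs

### 3.1 Intuition: Two periods

Estimate $a_1$ by a series with $k_1$ terms. The bias is of order $k_1^{-1/p_1}$. The noise has total variance $k_1/n$, but only variance $1/n$ in any one direction.

Now estimate $a_2$ with $k_2$ terms. All of the earlier bias may survive. However, at most $k_2$ directions of the earlier noise survive, and they contribute variance $k_2/n$. The earlier noise also inflates the variance of the second sample average by the factor $1+k_1/n$. The mean square error is thus at most of order
$$k_1^{-2/p_1}+k_2^{-2/p_2}+\frac{k_2}{n}+\frac{k_1k_2}{n^2}.$$
The term $k_1/n$ is absent, so $k_1$ may exceed $n$. Optimizing gives $\rho_2=\max\{2+p_2,\ (2+p_1+p_2)/2\}$.

With more periods, noise may pass through several series spaces before it inflates a later average. The smallest of those spaces limits how much gets through. This produces the blocks.

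### 3.2 This work: Multiply sample sizes, add roughness

Let $k_t$ be a power of $2^{d_t}$, and divide $[0,1]^{d_t}$ into $k_t$ equal cubes. Let $\mathcal S_t$ consist of the functions that are polynomials of degree at most $\lceil\max(\alpha_t,\beta_t)\rceil$ on each cube. The notation $k_t\approx x$ means that $k_t$ is the smallest such power that is at least $x$.

**Algorithm 1 (Undersmoothed recursion).** Set $\hat a_0=1$. For $u=1,2,\dots$, compute
$$
\hat a_u=\arg\min_{a\in\mathcal S_u}\Big[\|a\|_u^2-2\hat{\mathbb E}_{u-1}\{\hat a_{u-1}(H_{u-1})m_u(V,a)\}\Big].
$$

This is the CNSS loss with its quadratic term computed from the known design. Every space will be tuned to the accuracy sought in the target period, so each target has its own pass.

**Definition 2 (Block sequence).** A *block* is a nonempty set of consecutive periods. A *block sequence* is a list $I_1,\dots,I_\ell$ of blocks, with $\ell\ge1$, in which each block starts immediately after the previous one ends. It need not start at period $1$. For a block $I$, let $p(I)=\min_{u\in I}p_u$ and $n(I)=n_{\min I-1}$.

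Maximizing over block sequences that end at $t$, define
$$
\epsilon_t=\max\ \{n(I_1)\cdots n(I_\ell)\}^{-1/\{2+p(I_1)+\dots+p(I_\ell)\}}.
$$
With equal sample sizes, $\epsilon_t=n^{-1/\rho_t}$.

**Theorem 1 (Minimax rate for recursive representers).** Fix $t\in\{1,\dots,T\}$ and any positive sample sizes.

1. For every $g$, Algorithm 1 with $k_u\approx\epsilon_t^{-p_u}$ for $u\le t$ satisfies
$$\sup_{\mathcal P(g)}\mathbb E\|\hat a_t-a_t\|_t^2\le C\epsilon_t^2 .$$
2. In Example 1 with uniform designs $g$, every estimator satisfies
$$\sup_{\mathcal P(g)}\mathbb E\|\hat a_t-a_t\|_t^2\ge c\,\epsilon_t^2 .$$

With equal sample sizes, the formula has three consequences.

First, a moderately rough past is free. If $p_u\le2+p_t$ for all $u<t$, then $\rho_t=2+p_t$, the oracle value. This covers every case in which the earlier representers have $\alpha_u\ge d_u/2$.

Second, very rough periods accumulate in the exponent. The profile $(p_1,p_2)=(9,1)$ gives the rate $n^{-1/6}$, while $(9,9,1)$ gives $n^{-1/7}$. In the former case the algorithm uses $k_1\approx n^{3/2}$ cubes, so the variance of $\hat a_1$ diverges while $\hat a_2$ is optimal.

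Third, a smooth period shields later periods from earlier ones. The profile $(9,4,4)$ gives $n^{-1/7.5}$, while $(9,1,4)$ restores the oracle rate $n^{-1/6}$.

### 3.3 The recursive functional

Suppose that $\alpha_t/\beta_t$ does not depend on $t$. For example, all representers may share one Hölder exponent and all regressions another, with arbitrary dimensions. Let $q_t=d_t/(\alpha_t+\beta_t)$ and $q(I)=\min_{u\in I}q_u$. Maximizing over all block sequences in $\{1,\dots,T\}$, define
$$
\rho_*=\max\left\{2,\ \max\frac{2+q(I_1)+\dots+q(I_\ell)}{\ell+1}\right\},\qquad \delta=n^{-1/\rho_*}.
$$

**Theorem 2 (Minimax rate for the functional).** Suppose $\alpha_t/\beta_t$ is constant in $t$.

1. Run Algorithm 1 with $k_u\approx\delta^{-q_u}$ and set $\hat\theta=\hat{\mathbb E}_T\{\hat a_T(H_T)Y\}$. For every $g$, $\sup_{\mathcal P(g)}\mathbb E(\hat\theta-\theta_0)^2\le C\delta^2$.
2. In Example 1 with uniform designs $g$, every estimator has $\sup_{\mathcal P(g)}\mathbb E(\hat\theta-\theta_0)^2\ge c\,\delta^2$.

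The rate is $n^{-1/2}$ exactly when $\alpha_t+\beta_t\ge d_t/2$ in every period. Below this threshold, depth matters. With common $(\alpha,\beta,d)$ and $\alpha+\beta<d/2$, the minimax rate is
$$
n^{-\frac{(T+1)(\alpha+\beta)}{2(\alpha+\beta)+Td}} .
$$
At $T=1$ this is the rate of Robins et al. (2009). Every additional period costs a power of $n$, and the exponent decreases to $(\alpha+\beta)/d$. The mixed bias identity of CNSS couples only neighboring periods, yet the minimax rate here depends on the entire chain.

## 4 Unknown designs and inference

### 4.1 Estimation by gradient steps

When $g_u$ is unknown, the quadratic term of the loss must be estimated. Inverting an empirical Gram matrix can create a bias that later periods would inherit. Gradient steps on fresh batches avoid this, because their expectation follows the population iteration exactly.

**Algorithm 2 (Batched recursion).** Let $J=\lceil M^2\ln n\rceil$. Divide each sample into batches $0,\dots,J$ of size $n'=\lfloor n/(J+1)\rfloor$, with means $\hat{\mathbb E}_{u,j}$. Set $\hat a_0=1$. For $u=1,2,\dots$, do the following.

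1. Define $\hat b\in\mathcal S_u$ and operators $\hat G_j$ on $\mathcal S_u$ by requiring, for all $a,w\in\mathcal S_u$,
$$\int\hat b\,w=\hat{\mathbb E}_{u-1,0}\{\hat a_{u-1}(H_{u-1})m_u(V,w)\},\qquad \int(\hat G_ja)\,w=\hat{\mathbb E}_{u,j}\{a(H_u)w(H_u)\}.$$
2. Starting from $a^{(0)}=0$, compute $a^{(j)}=a^{(j-1)}-(\hat G_ja^{(j-1)}-\hat b)/M$ for $j=1,\dots,J$.
3. Set $\hat a_u=a^{(J)}$.

### 4.2 Rate analysis

**Theorem 3 (Minimax exponent with unknown designs).** Define $\bar\rho_t$ by (2), and let $\bar\epsilon=(n/\ln^2n)^{-1/\bar\rho_t}$.

1. For all large $n$, Algorithm 2 with $k_u\approx\bar\epsilon^{-p_u}$ satisfies $\sup_{\mathcal P}\mathbb E\|\hat a_t-a_t\|_t^2\le C\bar\epsilon^2$.
2. In Example 1, for each $\eta>0$ and all large $n$, every estimator has $\sup_{\mathcal P}\mathbb E\|\hat a_t-a_t\|_t^2\ge n^{-2/\bar\rho_t-\eta}$.

Thus $a_t$ inherits only $n^{-1/p_u}$ from period $u$, up to subpolynomial factors. This is the error of approximating $a_u$ with $n$ terms, and it is polynomially smaller than the error of estimating $a_u$. Table 1 compares the results.

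**Table 1.** Values of $\rho$ in the rate $n^{-1/\rho}$ for the last representer. Smaller is faster.

| $(p_1,\dots,p_t)$ | Oracle | Known designs | Unknown designs | CNSS bound, at best |
|---|---|---|---|---|
| $(2,1)$ | 3 | 3 | 3 | 4 |
| $(9,1)$ | 3 | 6 | 9 | 11 |
| $(9,9,1)$ | 3 | 7 | 9 | 11 |
| $(9,4,4)$ | 6 | 7.5 | 9 | 11 |
| $(9,1,4)$ | 6 | 6 | 9 | 11 |

### 4.3 Recursive regressions and inference

As CNSS observe, recursive regression uses a loss of the same form. Run either algorithm backward in time, with linear term $\hat{\mathbb E}_u\{m_{u+1}(V,\hat f_{u+1})w(H_u)\}$. Let $\rho_t'$ and $\bar\rho_t'$ be the values of (1) and (2) for the reversed profile $(d_T/\beta_T,\dots,d_t/\beta_t)$.

**Corollary 1 (Recursive regressions).** With equal sample sizes, Theorems 1 and 3 hold for $f_t$, with $\rho_t'$ and $\bar\rho_t'$ in place of $\rho_t$ and $\bar\rho_t$.

Now suppose that the $P_t$ are subpopulations, each of positive probability, of a single population. Split the training fold of CNSS's Algorithm 1 into $T+1$ parts to obtain independent samples. Estimate each nuisance function in its own pass, and clip the final estimates to $[-M,M]$.

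**Corollary 2 (Recursive inference).** Suppose Assumptions 1 and 2 hold, the designs are known, and
$$\frac1{\rho_t}+\frac1{\rho_t'}>\frac12\quad(t\le T),\qquad \frac1{\rho_t}+\frac1{\rho_{t+1}'}>\frac12\quad(t<T).$$
Then the debiased estimator of CNSS is asymptotically normal at the rate $n^{-1/2}$. Its confidence interval is asymptotically valid if the limiting variance is nonzero. With unknown designs, the same holds using $\bar\rho_t$ and $\bar\rho_t'$.

For example, let $T=3$, let $a_1$ and $f_3$ have roughness $p$, and let the other four functions be sufficiently smooth. The inherited bounds of Section 2.2 verify the product rate conditions only for $p<2$. Corollary 2 allows $p<1+\sqrt5$ with unknown designs and $p<4$ with known designs.

## 5 Discussion: Bias is inherited, noise is filtered

Approximation error can pass through a recursion intact, while much of the sampling noise is removed by later projections. An intermediate representer should therefore be tuned for the period it will serve. Theorems 1 and 3 show that this principle reaches the minimax exponent.

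Several questions remain open. Theorem 2 assumes proportional smoothness, and I do not know the functional's rate for arbitrary pairs $(\alpha_t,\beta_t)$. Theorem 3 leaves a subpolynomial gap. The tuning uses the smoothness levels. Finally, nested histories or bounded transition densities exclude the construction behind Theorem 1, and may permit faster rates.

# Proofs

## A Proofs for Section 3

### A.1 Bias and variance

Let $\Pi_t$ be the orthogonal projection onto $\mathcal S_t$ in $L^2(g_t)$. It acts separately on each cube. By equivalence of norms for polynomials of fixed degree, $\sup_{\rm cube}w^2\le Ck_t\int_{\rm cube}w^2$ for $w\in\mathcal S_t$. Hence
$$
\|w\|_\infty\le Ck_t^{1/2}\|w\|_t\ \ (w\in\mathcal S_t),\qquad \|\Pi_tw\|_\infty\le C\|w\|_\infty\ \ (w\text{ bounded}). \tag{3}
$$
Taylor's theorem gives $\|a_t-\Pi_ta_t\|_t\le Ck_t^{-\alpha_t/d_t}$ and $\|f_t-\Pi_tf_t\|_t\le Ck_t^{-\beta_t/d_t}$.

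Regard $H_0$ as constant, and define $K_t$ by
$$\langle K_tv,w\rangle_t=\mathbb E_{t-1}\{v(H_{t-1})m_t(V,w)\}.$$
Then $a_t=K_ta_{t-1}$. By Assumption 1, the right side is bounded in absolute value by both $C\|v\|_{t-1}\|w\|_t$ and $C\|v\|_\infty\mathbb E_t|w|$. Therefore $K_t$ and $L_t=\Pi_tK_t$ have operator norm at most $C$, both between $L^2$ spaces and between $L^\infty$ spaces.

For a random element $\xi$ of $\mathcal S_t$, define its pointwise and directional sizes:
$$
\nu(\xi)=\sup_h\{\mathbb E\xi(h)^2\}^{1/2}=\sup_Z\|\mathbb E(Z\xi)\|_\infty,
$$
$$
\sigma(\xi)=\sup_{\|w\|_t\le1}\{\mathbb E\langle\xi,w\rangle_t^2\}^{1/2}=\sup_Z\|\mathbb E(Z\xi)\|_t .
$$
Here $Z$ ranges over scalar random variables with $\mathbb EZ^2\le1$, and the equalities follow by exchanging suprema. Both quantities satisfy the triangle inequality, and $\mathbb E\|\xi\|_t^2\le\nu(\xi)^2$. Applying the deterministic bounds above to $\mathbb E(Z\xi)$ gives
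$$
\sigma(L_{t+1}\xi)\le C\sigma(\xi),\qquad \nu(\xi)\le Ck_t^{1/2}\sigma(\xi),\qquad \nu(L_{t+1}\xi)\le C\nu(\xi). \tag{4}
$$

**Lemma A.1 (Block variance bound).** Let $k(I)=\min_{u\in I}k_u$. For any choice of the $k_u$, the output of Algorithm 1 and its mean $\bar a_t=\mathbb E\hat a_t$ satisfy
$$
\|a_t-\bar a_t\|_t\le C\sum_{u\le t}k_u^{-1/p_u},\qquad
\nu(\hat a_t-\bar a_t)^2\le C\sum\prod_{j=1}^{\ell}\frac{k(I_j)}{n(I_j)}.
$$
The last sum is over block sequences ending at $t$.

*Proof.* Write $\hat a_t=L_t\hat a_{t-1}+\xi_t$. By the first-order condition,
$$\langle\xi_t,w\rangle_t=(\hat{\mathbb E}_{t-1}-\mathbb E_{t-1})\{\hat a_{t-1}(H_{t-1})m_t(V,w)\},\qquad w\in\mathcal S_t .$$
The function $\hat a_{t-1}$ uses only samples $0,\dots,t-2$, so it is independent of sample $t-1$. Thus $\mathbb E\xi_t=0$, and
$$\mathbb E\langle\xi_t,w\rangle_t^2\le n_{t-1}^{-1}\,\nu(\hat a_{t-1})^2\,\mathbb E_{t-1}\{m_t(V,w)^2\}.$$
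By Assumption 1,
$$\sigma(\xi_t)^2\le C\nu(\hat a_{t-1})^2/n_{t-1}. \tag{5}$$

1. *Bias.* Since $\bar a_t=L_t\bar a_{t-1}$, we have $\|\bar a_t\|_\infty\le C$ and
$$a_t-\bar a_t=(a_t-\Pi_ta_t)+L_t(a_{t-1}-\bar a_{t-1}). \tag{6}$$
Iterating proves the first claim.

2. *Variance.* Let $v_t=\nu(\hat a_t-\bar a_t)^2$, with $v_0=0$. We have
$$\hat a_t-\bar a_t=\sum_{r=1}^tL_t\cdots L_{r+1}\xi_r .$$
For the $r$th term, choose $u\in\{r,\dots,t\}$ with the smallest $k_u$. Use the first inequality of (4) from $r$ to $u$, the second at $u$, and the third from $u$ to $t$. This gives $\nu(L_t\cdots L_{r+1}\xi_r)^2\le Ck_u\sigma(\xi_r)^2$. By (5),
$$v_t\le C\sum_{r=1}^t\frac{k(\{r,\dots,t\})}{n_{r-1}}(1+v_{r-1}).$$
Expanding this recursion produces one term for each block sequence ending at $t$. ∎

### A.2 A family of hard models

All lower bounds use the following instances of Example 1.

For $u=1,\dots,T$, fix a nonzero smooth function $\psi_u$ with compact support in the interior of the half cube $\{x\in[0,1]^{d_u}:x_1<1/2\}$. Require $\int\psi_u=0$, and scale $\psi_u$ so that its supremum norm and its Hölder norms of orders $\alpha_u$ and $\beta_u$ are at most one. Let $\kappa_u=\int\psi_u^2\in(0,1]$.

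Label the $k_u$ cubes of period $u$, in any order, by the dyadic intervals of length $1/k_u$ in $[0,1)$. A point $h$ is specified by its cube and its rescaled position $x\in[0,1]^{d_u}$ within that cube. Give each cube a sign $z\in\{-1,1\}$, and put $\Psi_u(h)=z\psi_u(x)$. The Hölder norms of $\Psi_u$ of orders $\alpha_u$ and $\beta_u$ are at most $Ck_u^{\alpha_u/d_u}$ and $Ck_u^{\beta_u/d_u}$.

Periods $0$ and $T+1$ each have one cube with sign $+1$. Period $0$ has a single position, with $\psi_0=1$. The position in period $T+1$ is $Y\in\{-1,1\}$, with $\psi_{T+1}(Y)=Y$.

Choose strengths $c_0,\dots,c_T\in[-1/2,1/2]$. An observation in sample $u$ is generated in two steps.

1. Draw a latent label $U$ uniformly from $[0,1)$. Select the cubes of periods $u$ and $u+1$ whose intervals contain $U$. Call their signs $z$ and $z'$.
2. Draw the two positions from the density $1+c_uzz'\psi_u(x)\psi_{u+1}(x')$ with respect to the uniform measure.

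Under $P_0$, $H_1$ has density $1+c_0\Psi_1$. For $u\ge1$, both marginals in sample $u$ are uniform. Thus Assumption 1 holds with uniform designs. Integrating over one position gives, for $1\le u<T$,
$$\mathbb E_u(\Psi_u\mid H_{u+1})=c_u\kappa_u\Psi_{u+1},\qquad \mathbb E_u(\Psi_{u+1}\mid H_u)=c_u\kappa_{u+1}\Psi_u .$$
Also $\mathbb E_T(Y\mid H_T)=c_T\Psi_T$. It follows that
$$
a_u=1+A_u\Psi_u,\qquad f_u=F_u\Psi_u,\qquad \theta_0=\prod_{j=0}^Tc_j\prod_{j=1}^T\kappa_j, \tag{7}
$$
where $A_u=c_0\prod_{j=1}^{u-1}c_j\kappa_j$ and $F_u=c_u\prod_{j=u+1}^Tc_j\kappa_j$.

Now fix a block sequence $I_1,\dots,I_\ell$ with union $\{r,\dots,s\}$. Outside these periods, take $k_u=1$ and sign $+1$. Inside them, draw all signs independently and uniformly. Set $c_u=1/2$ for $u\notin\{r-1,s\}$. By (7), Assumption 2 holds provided
$$
|c_{r-1}|\,k_u^{\alpha_u/d_u}\quad\text{and}\quad|c_s|\,k_u^{\beta_u/d_u}\quad\text{are below a small constant for all } r\le u\le s. \tag{8}
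$$

### A.3 The observation graph

Form a graph whose vertices are the cubes of periods $r,\dots,s$, each identified with its period and its interval. Each observation in samples $r,\dots,s-1$ contributes an edge between the two cubes it selects. Adjacent vertices therefore lie in consecutive periods and have intersecting intervals.

Call the observations of sample $r-1$ *entries*, and attach each to its cube in period $r$. Call the observations of sample $s$ *exits*, and attach each to its cube in period $s$.

**Lemma A.2 (Paths do not turn back).** Every simple path from a vertex of period $r$ to a vertex of period $s$ visits each period exactly once.

*Proof.* Use induction on $s-r$. If $r=s$, there are no edges. Otherwise let $u$ be a period with the smallest $k_u$.

Dyadic intervals are nested or disjoint. Hence each vertex lies within a unique interval of period $u$, and adjacent vertices lie within the same one. The path can therefore meet only one vertex of period $u$. It must meet that period, and it is simple, so it does so exactly once.

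If $u>r$, the part before this visit is a simple path from period $r$ to period $u-1$ that stays within those periods. If $u<s$, the part after it is a simple path from period $u+1$ to period $s$ that stays within those periods. If $u=r$ or $u=s$, the corresponding part is empty. Apply the induction hypothesis to each nonempty part. ∎

**Lemma A.3 (Counting entries).** For $y\in[0,1)$, let $N(y)$ be the number of entries attached to the component of the period $s$ vertex containing $y$. Then
$$\mathbb EN(y)\le\prod_{j=1}^\ell\frac{n(I_j)}{k(I_j)} .$$

*Proof.* Take an entry counted by $N(y)$, and a simple path from its vertex to the vertex containing $y$. Let $U_1$ be the entry's label. By Lemma A.2, for each $j\ge2$ the path enters $I_j$ exactly once, through an observation from sample $\min I_j-1$. Let $U_j$ be that observation's label, and put $U_{\ell+1}=y$.

While it crosses $I_j$, the path stays within one dyadic interval of length $1/k(I_j)$. That interval contains both $U_j$ and $U_{j+1}$.

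Thus $N(y)$ is at most the number of tuples, with one observation from each sample $\min I_j-1$, whose labels satisfy these $\ell$ constraints. There are $\prod_jn(I_j)$ tuples. The labels in each are independent and uniform, so they satisfy the constraints with probability $\prod_j1/k(I_j)$. ∎

For the lower bounds, reveal to the statistician every label $U$ and the product of the two signs on every edge. This can only reduce the Bayes risk.

Given the revealed information, the signs in each component are determined up to a common flip. The flips of different components are independent and uniform. Only the positions of entries and exits have conditional laws that depend on the flips.

Write $\mathsf H^2(P,Q)=\int(\sqrt P-\sqrt Q)^2$. This is subadditive over products, and $\mathsf H$ bounds total variation distance. Suppose a component has $N$ entries and $N'$ exits. Let $\Lambda_\pm$ and $\Gamma_\pm$ be the densities of their positions under the two flips. Since $(\sqrt{1+x}-\sqrt{1-x})^2\le2x^2$,
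$$
\mathsf H^2(\Lambda_+,\Lambda_-)\le2Nc_{r-1}^2,\qquad \mathsf H^2(\Gamma_+,\Gamma_-)\le2N'c_s^2. \tag{9}
$$

### A.4 Proof of Theorem 1

1. With $k_u\approx\epsilon_t^{-p_u}$, the bias in Lemma A.1 is at most $C\epsilon_t$. By the definition of $\epsilon_t$, every block sequence ending at $t$ satisfies
$$\prod_j\frac{k(I_j)}{n(I_j)}\le C\,\frac{\epsilon_t^{-\sum_jp(I_j)}}{\prod_jn(I_j)}\le C\epsilon_t^2 .$$
The number of block sequences depends only on $t$, so the upper bound follows.

2. Choose a block sequence attaining $\epsilon_t$, so that $s=t$. In Section A.2 take $k_u\approx\epsilon_t^{-p_u}$ for $r\le u\le t$, together with $c_{r-1}=\gamma\epsilon_t$ and $c_t=0$. Condition (8) holds for a small constant $\gamma>0$. Lemma A.3 gives $\mathbb EN(y)\le\epsilon_t^{-2}$.

   Fix a cube of period $t$ and a point $y$ in its interval. By (9) and Jensen's inequality, any guess of the cube's sign is wrong with probability at least
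$$\tfrac12\big[1-\{2c_{r-1}^2\,\mathbb EN(y)\}^{1/2}\big]\ge\tfrac12(1-\sqrt2\gamma)\ge\tfrac14$$
for small $\gamma$.

   Given an estimator $\hat a_t$, guess the sign of its integral against the rescaled copy of $\psi_t$ on that cube. When the guess is wrong, (7) and the Cauchy–Schwarz inequality give $\int_{\rm cube}(\hat a_t-a_t)^2\ge A_t^2\kappa_t/k_t$. Summing over cubes, the Bayes risk is at least $A_t^2\kappa_t/4\ge c\,\epsilon_t^2$. ∎

### A.5 Proof of Theorem 2

Let $\lambda=\alpha_t/(\alpha_t+\beta_t)$, which does not depend on $t$. If $k_u\approx\delta^{-q_u}$, then $k_u^{-\alpha_u/d_u}$ is of order $\delta^\lambda$ and $k_u^{-\beta_u/d_u}$ is of order $\delta^{1-\lambda}$.

1. *Variance.* The estimator $\hat\theta$ is one more step of Algorithm 1, with a one-point space, $k_{T+1}=1$ and $W_{T+1}=Y$. In Lemma A.1, the block containing $T+1$ contributes $1/n$. Hence
$$\operatorname{Var}(\hat\theta)\le\frac Cn+C\sum\frac{\delta^{-\sum_jq(I_j)}}{n^{\ell+1}}\le C\delta^2,$$
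where the sum is over block sequences in $\{1,\dots,T\}$.

2. *Bias.* Let $e_t=a_t-\bar a_t$, so that $\theta_0-\mathbb E\hat\theta=\langle e_T,f_T\rangle_T$. By (6) and the identity $\langle K_tv,f_t\rangle_t=\langle v,f_{t-1}\rangle_{t-1}$,
$$\langle e_t,f_t\rangle_t=\langle e_{t-1},f_{t-1}\rangle_{t-1}+\langle a_t-\Pi_ta_t-K_te_{t-1},\ f_t-\Pi_tf_t\rangle_t ,$$
where the terms involving $e_0$ are zero. By Lemma A.1, the last term is at most $C\delta^\lambda\delta^{1-\lambda}$ in absolute value. Summing over $t$ completes part 1.

3. *Lower bound when $\rho_*=2$.* Take all $k_u=1$, all signs $+1$, $c_u=1/2$ for $u<T$, and $c_T=\pm\gamma n^{-1/2}$. The two values of $\theta_0$ differ by at least $c\gamma n^{-1/2}$. The squared Hellinger distance between the two laws of the data is at most $2\gamma^2$. Le Cam's two-point bound applies.

4. *Lower bound when $\rho_*>2$.* Choose a maximizing block sequence, and take $k_u\approx\delta^{-q_u}$ on its union. Set $c_{r-1}=\gamma\delta^\lambda$, and compare the hypotheses $c_s=\pm\gamma\delta^{1-\lambda}$. Condition (8) holds for small $\gamma$. By (7), the two values of $\theta_0$ do not depend on the signs and differ by at least $c\gamma^2\delta$.

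   The revealed information has the same law under both hypotheses. Given it, the components are independent, and the entries and exits of one component have density
$$Q_\pm=\tfrac12(\Lambda_+\Gamma_\pm+\Lambda_-\Gamma_\mp),$$
where $\Gamma_\pm$ is computed with positive $c_s$. Both $Q_+-Q_-$ and $Q_++Q_-$ factor, so
$$
\mathsf H^2(Q_+,Q_-)\le\int\frac{(Q_+-Q_-)^2}{Q_++Q_-}
=\frac12\int\frac{(\Lambda_+-\Lambda_-)^2}{\Lambda_++\Lambda_-}\int\frac{(\Gamma_+-\Gamma_-)^2}{\Gamma_++\Gamma_-}.
$$
Each integral on the right is at most twice the corresponding $\mathsf H^2$. By (9), $\mathsf H^2(Q_+,Q_-)\le8NN'\gamma^4\delta^2$.

   The sum of $NN'$ over components equals the sum of $N(U)$ over the labels $U$ of the exits. Those labels are independent of the graph and the entries. By Lemma A.3, the sum has expectation at most $n^{\ell+1}\delta^{\sum_jq(I_j)}=\delta^{-2}$.

   The two mixtures are therefore within squared Hellinger distance $8\gamma^4$. For small $\gamma$, Le Cam's bound proves part 2. ∎

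## B Proofs for Section 4

### B.1 Proof of Theorem 3, upper bound

For $u\le t$ we have $p_u\le\bar\rho_t$. Hence $k_u\le Cn/\ln^2n$ and $k_u/n'\to0$. Write $\bar a_u=\mathbb E\hat a_u$. I show by induction that
$$\|\bar a_u\|_\infty\le C,\qquad \sigma(\hat a_u-\bar a_u)\le C/\sqrt{n'} . \tag{10}$$
This is trivial for $u=0$. Assume it for $u-1$. Then $\nu(\hat a_{u-1})\le C$ by (4).

1. *The population iteration.* Let $G=\mathbb E\hat G_j$ and $D=I-G/M$. In the Lebesgue inner product on $\mathcal S_u$, $G$ is symmetric with spectrum in $[1/M,M]$. Thus $D$ has norm at most $\varrho=1-M^{-2}$. Since $D$ acts separately on each cube, equivalence of norms also gives $\|D^jw\|_\infty\le C\varrho^j\|w\|_\infty$.

2. *The mean.* Batch $0$ of sample $u-1$ is independent of $\hat a_{u-1}$, so $\mathbb E(\hat b\mid\hat a_{u-1})=GL_u\hat a_{u-1}$. Write
$$a^{(j)}=Da^{(j-1)}+\hat b/M+\zeta_j,\qquad \zeta_j=(G-\hat G_j)a^{(j-1)}/M .$$
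Batch $j$ of sample $u$ is independent of $a^{(j-1)}$, so $\mathbb E\zeta_j=0$. Therefore
$$\mathbb Ea^{(j)}=(I-D^j)L_u\bar a_{u-1}. \tag{11}$$
These means are bounded in supremum norm, uniformly in $j$.

3. *The noise.* The argument for (5), together with (4) and the induction hypothesis, gives
$$\sigma(\hat b-\mathbb E\hat b)\le C/\sqrt{n'},\qquad \sigma(\zeta_j)\le C\nu(a^{(j-1)})/\sqrt{n'} .$$
Let $\sigma_j$ be the directional size of $a^{(j)}-\mathbb Ea^{(j)}$ computed with the Lebesgue norm, which is equivalent to $\|\cdot\|_u$. By (4) and (11), $\nu(a^{(j-1)})\le C(1+k_u^{1/2}\sigma_{j-1})$. Hence
$$\sigma_j\le\{\varrho+C(k_u/n')^{1/2}\}\sigma_{j-1}+C/\sqrt{n'} .$$
For large $n$ the coefficient in braces is at most $(1+\varrho)/2<1$. Thus $\sigma_J\le C/\sqrt{n'}$, which proves (10).

Since $\varrho^J\le1/n$, (11) shows that the bias recursion (6) holds up to an error $C/n$. So $\|a_t-\bar a_t\|_t\le C\bar\epsilon$. By (4) and (10),
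$$\mathbb E\|\hat a_t-\bar a_t\|_t^2\le Ck_t/n'\le C\bar\epsilon^{\,\bar\rho_t-p_t}\le C\bar\epsilon^2 .\qquad∎$$

### B.2 Proof of Theorem 3, lower bound

Theorem 1 already gives the lower bound $cn^{-2/(2+p_t)}$. It remains to treat each $u<t$. Fix an integer $Q\ge1$, and take $k_u\approx n^{1+2/Q}$. Give every other period one cube with sign $+1$.

1. *The models.* Each cube of period $u$ now carries two signs $z,z'$ and a number $\tau\in[0,1/4]$. On that cube, put $\Psi=z\psi_u(x)$ and $\Psi'=z'\psi_u(x)$. Let $g_u=1+\tau$ on the half cube containing the support of $\psi_u$, and $g_u=1-\tau$ on the other half. Give samples $u-1$ and $u$ the densities
$$g_u(h_u)+c_{u-1}\psi_{u-1}(h_{u-1})\Psi(h_u),\qquad g_u(h_u)+c_u\Psi'(h_u)\psi_{u+1}(h_{u+1}).$$
The other samples are as in Section A.2. Assumption 1 holds.

   Let $\bar\mu$ be the average of $zz'/(1+\tau)$ over cubes. With the coefficients of (7), direct integration gives
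$$a_u=1+A_u\Psi/g_u,\qquad a_j=1+A_j\bar\mu\psi_j\quad(j>u),$$
$$f_u=F_u\Psi'/g_u,\qquad f_j=F_j\bar\mu\psi_j\quad(j<u).$$
The remaining functions are as in (7). On each cube, $\Psi/g_u$ is a constant multiple of the smooth bump.

   Take $c_{u-1}=\gamma k_u^{-1/p_u}$, $c_T=0$, and all other strengths $1/2$. All regressions vanish, and Assumption 2 holds for small $\gamma$.

2. *Two priors.* Independently across cubes, draw $R\sim\operatorname{Binomial}(Q+1,1/2)$ and an independent uniform sign $z$. Set $\tau=R/(4Q+4)$ and $z'=\pm(-1)^Rz$, where $\pm$ indexes the prior. By the law of large numbers, $\bar\mu\to\pm\mu$ in probability, where
$$\mu=\mathbb E\frac{(-1)^R}{1+\tau}=\int_0^1\Big(\frac{1-y^{1/(4Q+4)}}2\Big)^{Q+1}dy>0 .$$

3. *The mixtures are indistinguishable.* The joint density of samples $u-1$ and $u$ factors over the cubes of period $u$. If a cube contains at most $Q$ of these observations, its factor is a polynomial in $(z,z',\tau)$ of degree at most $Q$.

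   Consider a monomial $z^iz'^j\tau^l$ with $l\le Q$. Its prior mean is zero if $i+j$ is odd, and is the same under both priors if $i$ and $j$ are even. If both are odd, its mean is $\pm\mathbb E\{(-1)^R\tau^l\}$. This vanishes, because it is proportional to a difference of order $Q+1$ of a polynomial of degree at most $Q$.

   The two mixture densities thus agree unless some cube contains more than $Q$ observations. Under every model, each observation falls in a given cube with probability $1/k_u$. The total variation distance is therefore at most $k_u(2n/k_u)^{Q+1}$, which tends to zero.

4. *Conclusion.* Test between the priors using the sign of $\int\hat a_t\psi_t$. By step 3, this test errs with average probability at least $1/2-o(1)$. When it errs and $\bar\mu$ is within $\mu/2$ of its limit, $\|\hat a_t-a_t\|_t\ge A_t\mu\kappa_t^{1/2}/2$. The minimax risk is thus at least $c_Q\,n^{-2(1+2/Q)/p_u}$ for large $n$, with $c_Q>0$. Taking $Q$ large proves the claim. ∎

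### B.3 Proof of Corollary 1

For the upper bounds, replace $K_t$ by the operator that maps $v$ to $\mathbb E_t\{W_{t+1}v(H'_{t+1})\mid H_t\}$, with $W_{T+1}=Y$ and $f_{T+1}=1$. By Assumption 1, it is bounded in $L^2$ and $L^\infty$. Since $\hat f_{t+1}$ is independent of sample $t$, (5) holds with $\nu(\hat f_{t+1})$ on the right. Sections A.1 and B.1 use no other properties of the recursion, so they apply with time reversed.

For the lower bound with known designs, use a maximizing block sequence on $\{t,\dots,s\}$. With $\epsilon=n^{-1/\rho'_t}$, take $k_u\approx\epsilon^{-d_u/\beta_u}$, $c_{t-1}=0$ and $c_s=\gamma\epsilon$. Exchange entries and exits in Lemma A.3, and use $F_t$ in place of $A_t$ in Section A.4.

For unknown designs, use Section B.2 with $u>t$. Take $c_u=\gamma k_u^{-\beta_u/d_u}$, $c_0=0$, and all other strengths $1/2$. Then all representers equal one and $f_t=F_t\bar\mu\psi_t$. Steps 2 to 4 apply unchanged. ∎

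### B.4 Proof of Corollary 2

Corollary 1 of CNSS gives the conclusion under the following conditions.

- The representers exist, the formulas are mean square continuous, and each subsample size is of order $n$.
- The representers, their estimates and the conditional residual variances are bounded.
- All nuisance estimates are consistent in mean square norm.
- The products $\|\hat a_t-a_t\|_t\|\hat f_t-f_t\|_t$ for $t\le T$, and $\|\hat a_t-a_t\|_t\|\hat f_{t+1}-f_{t+1}\|_{t+1}$ for $t<T$, are $o_p(n^{-1/2})$.

The first two follow from Assumptions 1 and 2, the positive subpopulation probabilities, and clipping. Clipping cannot increase an error, because $|a_t|,|f_t|\le M$. Conditional on the subsample sizes, Theorem 1 or 3 and Corollary 1 give the last two conditions. The strict inequalities absorb the logarithms. ∎

## References

Abbe, E. and Boix-Adserà, E. (2020). An information-percolation bound for spin synchronization on general graphs. *Annals of Applied Probability*, 30.

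Aronow, P. M. and Lopatto, P. (2026). Nearly-minimax variance estimation under rough random design. arXiv:2607.13170.

Balkus, S. V., Testa, C. and Hejazi, N. S. (2026). A Riesz representer perspective on targeted learning. arXiv:2604.21721.

Chernozhukov, V., Newey, W. K., Singh, R. and Syrgkanis, V. (2022). Automatic debiased machine learning for dynamic treatment effects and general nested functionals. arXiv:2203.13887, draft of July 2026.

Hou, Y. and Li, Z. (2026). Minimax rates for pointwise CATE estimation: the role of design smoothness. arXiv:2610.18623.

Kennedy, E. H., Balakrishnan, S., Robins, J. M. and Wasserman, L. (2024). Minimax rates for heterogeneous causal effect estimation. *Annals of Statistics*, 52.

Kong, W. and Valiant, G. (2018). Estimating learnability in the sublinear data regime. *NeurIPS*.

Li, X. and Jiang, N. (2026). Q-MMR: Off-policy evaluation via recursive reweighting and moment matching. arXiv:2605.06474.

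Luedtke, A. R., Sofrygin, O., van der Laan, M. J. and Carone, M. (2017). Sequential double robustness in right-censored longitudinal models. arXiv:1705.02459.

McClean, A., Balakrishnan, S., Kennedy, E. H. and Wasserman, L. (2024). Double cross-fit doubly robust estimators: Beyond series regression. arXiv:2403.15175.

McGrath, S. and Mukherjee, R. (2022). Nuisance function tuning and sample splitting for optimal doubly robust estimation. arXiv:2212.14857.

Newey, W. K. and Robins, J. M. (2018). Cross-fitting and fast remainder rates for semiparametric estimation. arXiv:1801.09138.

Park (2026). Work on the expected conditional covariance under rough design, as cited in arXiv:2612.45279.

Polyanskiy, Y. and Wu, Y. (2020). Application of the information-percolation method to reconstruction problems on graphs. *Mathematical Statistics and Learning*, 2.

Robins, J., Li, L., Tchetgen Tchetgen, E. and van der Vaart, A. (2008). Higher order influence functions and minimax estimation of nonlinear functionals. *IMS Collections*, 2.

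Robins, J., Tchetgen Tchetgen, E., Li, L. and van der Vaart, A. (2009). Semiparametric minimax rates. *Electronic Journal of Statistics*, 3.

Rutgers, W. and Singh, R. (2026). Generated outcomes as generated regressors: Equivalences in recursive causal estimation. arXiv:2606.29009.

Stone, C. J. (1982). Optimal global rates of convergence for nonparametric regression. *Annals of Statistics*, 10.

Wang, J., Qi, Z. and Wong, R. K. W. (2024). A fine-grained analysis of fitted Q-evaluation: Beyond parametric models. arXiv:2406.10438.

Zeng, Z., Balakrishnan, S., Han, Y. and Kennedy, E. H. (2024). Causal inference with high-dimensional discrete covariates. arXiv:2405.00118.
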